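# Stability of stochastic gradient descent with filtered data for multiscale diffusions: three basis functions and no more

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic gradient descent in continuous time with filtered data, which Hirsch and Zanoni proposed for learning a homogenized drift from a multiscale Langevin trajectory. Filtering destroys the gradient structure, and the known convergence results assume that a nonsymmetric cross-moment matrix is positive. We ask for which bases the stability of the method is automatic, and find a sharp threshold. For the exponential filter and the moving average, we give a basis of three functions for which the estimator converges almost surely, whatever the confining potential, the filter width and the constants in the learning rate. For every analytic basis of four or more functions and every averaging kernel, there is a polynomial potential for which the estimator diverges from almost every initial value. The positive result rests on a covariance inequality for convex functions of a diffusion and of its running average. The negative result rests on a metastable potential with four wells.

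**MSC.** 60H10, 60J60, 60E15, 62M05, 62L20.

**Keywords.** Filtered data, homogenization, stochastic gradient descent in continuous time, stability, covariance inequalities.

## 1. Introduction

A particle in a potential with fast oscillations is described at large scales by a homogenized stochastic differential equation (SDE). Fitting this equation to a trajectory of the particle is a misspecified problem, and the maximum likelihood estimator is biased unless the data are preprocessed [13]. One remedy is to smooth the trajectory $X$ into a process $Z$ and to substitute $Z$ for one occurrence of $X$ in the estimator. This was done with an exponential kernel in [1] and with a moving average in [7].

Hirsch and Zanoni [8] make the same substitution in the stochastic gradient descent in continuous time (SGDCT) of [16], after expanding the drift in a basis $U=(u_1,\dots,u_N)^\top$. The substitution replaces the Hessian $\mathbb E[U(X)\otimes U(X)]$ by
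$$M=\mathbb E[U(Z)\otimes U(X)],$$
which is not symmetric in general. The works above deal with this matrix by hypothesis. Its invertibility is assumed in [1, Section 3] and [7, Section 2.1]. The convergence theorem of [8] treats $N=1$ on a torus and assumes $M>0$. For colored noise, Pavliotis, Reich and Zanoni assume that $M$ is coercive and expect this to hold in all concrete examples [12, Assumption 3.8 and Remark 3.10].

These hypotheses involve the unknown potential, whereas the user chooses only the basis and the filter. We therefore ask: *which choices make the method stable for every potential?* In linear system identification, instrument matrices can be singular and recursive schemes need positivity conditions [11, 17]. To our knowledge, the question has not been studied for the estimators above.

The answer has two parts.

- For both filters of [8], the basis $\big(1,\log(1+e^x),\log(1+e^{-x})\big)$ is stable for every potential and every width (Theorem 3.5). The proof extends a covariance inequality for convex functions, due to Hu [9] for Gaussian measures and to Bonnefont, Hillion and Saumard [3] for general measures on the line, to the pair $(Z,X)$.
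- No analytic basis with $N\ge4$ has this property, for any averaging kernel (Theorem 3.3). The failure can occur even when the homogenized drift lies in the span of the basis. It also shows that the matrix inverted in [1, 7] can be singular in the limit of infinite data.

*Outline.* Section 2 describes the model. Section 3 relates the estimator to the spectrum of $M$ and states the main results, which are proved in Section 4. Section 5 treats three examples based on the experiments of [8], and Section 6 concludes.

## 2. Problem setting

We work on the real line with the Langevin equation
$$dX_t=-\Phi'(X_t)\,dt+\sqrt{2\sigma}\,dW_t. \tag{2.1}$$

**Assumptions 2.1.**

1. The pair $(\Phi,\sigma)$ is *admissible*: $\sigma>0$, $\Phi$ is smooth, $\Phi'$ is polynomially bounded, and $-x\Phi'(x)\le\mathfrak a-\mathfrak b x^2$ for some $\mathfrak a,\mathfrak b>0$.
2. The *kernel* $k$ is a probability density on $(0,\infty)$ with finite first moment.
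3. The *basis* $U\colon\mathbb R\to\mathbb R^N$ is smooth, and $U$ and $U'$ are polynomially bounded.

The solution of (2.1) is ergodic and reversible with respect to $\mu(dx)=\rho(x)\,dx\propto e^{-\Phi(x)/\sigma}dx$, which has all moments. We take it stationary and defined for all $t\in\mathbb R$. Its generator is $\mathcal L$ and its semigroup is $P_t$. The two kernels of [8] are
$$k_{\rm exp}(s)=\delta^{-1}e^{-s/\delta},\qquad k_{\rm ma}(s)=\delta^{-1}\mathbf 1_{(0,\delta)}(s).$$

The multiscale process $X^\varepsilon$ corresponds to $\Phi(x)=V(x)+p(x,x/\varepsilon)$, with $(V,\sigma)$ admissible. Here $p$ is smooth and $L$-periodic in its second variable, and it either vanishes for large $|x|$ or does not depend on $x$. This $\Phi$ is admissible for every $\varepsilon>0$.

In the *separable* case $p=p(y)$, homogenization theory [2, 5] shows that $X^\varepsilon$ converges in law in $C([0,T])$, for every $T$, to the stationary solution of (2.1) for the pair $(\mathcal KV,\mathcal K\sigma)$, where
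$$\mathcal K=L^2\Big(\int_0^Le^{-p/\sigma}dy\int_0^Le^{p/\sigma}dy\Big)^{-1}\in(0,1].$$

## 3. Methodology and main results

### 3.1. SGDCT with filtered data

Let $Z_t=\int_0^tk(s)X_{t-s}\,ds$ and $\eta_t=\gamma/(\beta+t)$, with $\gamma,\beta>0$. The estimator of [8] solves
$$d\widehat A_t=-\eta_t\,U(Z_t)\big(U(X_t)^\top\widehat A_t\,dt+dX_t\big). \tag{3.1}$$
We write $(X,Z)$, without time index, for the stationary pair $\big(X_0,\int_0^\infty k(s)X_{-s}\,ds\big)$, and set
$$M=\mathbb E[U(Z)\otimes U(X)],\qquad \mathbf b=\mathbb E[U(Z)\Phi'(X)].$$
We call $M$ *stable* if all its eigenvalues have positive real part. The next result follows the classical ODE method [11] and Perron's cone argument. We include a proof because the coefficients are unbounded and we need the divergent case.

**Proposition 3.1.** *Let Assumptions 2.1 hold.*

1. *If $M$ is stable, then $\widehat A_T\to M^{-1}\mathbf b$ a.s., for every $\widehat A_0$.*
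2. *If $\lambda:=-\min\operatorname{Re}\operatorname{spec}M>0$, then for Lebesgue-almost every $\widehat A_0$,*
$$\lim_{T\to\infty}\frac{\log|\widehat A_T|}{\log T}=\gamma\lambda\qquad a.s.$$

*Proof.* The $L^q$ distance between $Z_t$ and its stationary version is at most $C_q\int_t^\infty k$, which is integrable in $t$. Set $H_t=U(Z_t)\otimes U(X_t)$. The ergodic theorem and the strong law for martingales give, almost surely,
$$\int_0^tH_s\,ds=tM+o(t),\qquad\int_0^t|H_s|\,ds=O(t),\qquad-\int_0^tU(Z_s)\,dX_s=t\mathbf b+o(t).$$
Fix such a path. Let $t(\tau)=\beta(e^{\tau/\gamma}-1)$, so that $\eta_t\,dt=d\tau$, and let $y_n(s)=\widehat A_{t(n+s)}$ for $s\in[0,1]$. Then
$$y_n(s)=y_n(0)-\int_0^sd\mathcal H_n\,y_n+\mathcal G_n(s),$$
where $\mathcal H_n(s)$ and $\mathcal G_n(s)$ are the integrals of $\eta H\,dt$ and $-\eta U(Z)\,dX$ over $[t(n),t(n+s)]$. Integration by parts shows that $\mathcal H_n(s)\to sM$ and $\mathcal G_n(s)\to s\mathbf b$ uniformly, and that $\mathcal H_n$ has bounded total variation uniformly in $n$.

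Let $\bar y$ solve $\bar y'=-M\bar y+\mathbf b$ with $\bar y(0)=y_n:=y_n(0)$. Another integration by parts bounds $\int_0^s(d\mathcal H_n-M\,dr)\bar y$ by $o(1)(1+|y_n|)$. Grönwall's lemma yields
$$\sup_{s\in[0,1]}|y_n(s)-\bar y(s)|\le o(1)(1+|y_n|), \tag{3.2}$$
where $o(1)$ does not depend on $\widehat A_0$. If $M$ is stable, then $e^{-M}$ is a strict contraction in some norm, and (1) follows.

For (2), decompose $y=y^1+y^2$, where $y^1$ lies in the spectral subspace of $e^{-M}$ for the eigenvalues of modulus $e^\lambda$ and $y^2$ in the complementary one. For $\theta<e^\lambda$ close to $e^\lambda$, choose norms and constants $1<\theta_2<\theta<\theta_1$ with
$$|e^{-M}y^1|\ge\theta_1|y^1|,\qquad|e^{-M}y^2|\le\theta_2|y^2|.$$
By (3.2), there are $n_0$ and $C_0$ such that the set $\mathcal C=\{|y^1|\ge\max(|y^2|,C_0)\}$ is invariant for $n\ge n_0$, and $|y^1_{n+1}|\ge\theta|y^1_n|$ on it. A trajectory that never enters $\mathcal C$ after $n_0$ satisfies $|y^2_{n+1}|\le(\theta_2+o(1))|y^2_n|+O(1)$, and is therefore $o(\theta^n)$.

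The initial values with $y_n=o(\theta^n)$ form an affine subspace, possibly empty. It is proper, because $\widehat A_0\mapsto y_{n_0}$ is an affine bijection. Letting $\theta\uparrow e^\lambda$ along a sequence, we obtain $\liminf n^{-1}\log|y_n|\ge\lambda$ outside a null set of initial values. The matching upper bound and the control of intermediate times follow from (3.2). Since $n\sim\gamma\log T$, Fubini's theorem concludes the proof. ∎

In the next lemma, $M$ and $\mathbf b$ refer to the homogenized process and a superscript $\varepsilon$ refers to $X^\varepsilon$.

**Lemma 3.2.** *In the separable case $M^\varepsilon\to M$ as $\varepsilon\to0$. For $k_{\rm exp}$ and $k_{\rm ma}$ also $\mathbf b^\varepsilon\to\mathbf b$. For these kernels, if $M$ is stable and $\mathcal KV'=A^\top U$, then $\lim_{\varepsilon\to0}\lim_{T\to\infty}\widehat A^\varepsilon_T=A$ a.s.*

*Proof.* Since $p$ is bounded, the moments of $X^\varepsilon$ are bounded uniformly in $\varepsilon$. Truncating the kernel, we see that $(X^\varepsilon_{-\delta},X^\varepsilon,Z^\varepsilon)$ converges in law with all moments, so $M^\varepsilon\to M$.

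Itô's formula for the stationary process $U(Z_t)X_t$ gives $\mathbf b=\mathbb E[U'(Z)\dot ZX]$, where $\delta\dot Z$ equals $X-Z$ for $k_{\rm exp}$ and $X_0-X_{-\delta}$ for $k_{\rm ma}$. The same formula holds for $\mathbf b^\varepsilon$ and passes to the limit. Finally, $\mathbf b=MA$ when $\mathcal KV'=A^\top U$. ∎

### 3.2. Failure of SGDCT with four basis functions

The Wronskian condition below holds for all linearly independent analytic functions.

**Theorem 3.3.** *Let $k$ be any kernel and $p=p(y)$ any smooth periodic function. Let $U$ be a basis with $N\ge4$ whose Wronskian is not identically zero. There is an admissible pair $(V,\sigma)$, with $V$ a polynomial of degree at most $18$, such that*
$$\det M<0\qquad\text{and}\qquad\det M^\varepsilon<0\quad\text{for all small }\varepsilon.$$
*Hence, for all $\gamma,\beta>0$ and almost every initial value, $|\widehat A^\varepsilon_T|$ grows like a positive power of $T$ almost surely. If $U$ spans the polynomials of degree less than $N$, then $\sigma$ can be prescribed.*

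**Remark 3.4.** The sign of $\det M$ is unaffected by a change of basis within the same span, and by a constant positive definite preconditioner. Orthonormalizing the basis therefore does not help. For the first $N\ge18$ monomials, the homogenized drift in the theorem lies in the span of $U$.

Moreover, replace $k(s)$ by $k(s/\theta)/\theta$. The matrix $M$ is continuous in $\theta$ and tends to a positive definite Gram matrix as $\theta\to0$. For a fixed potential, narrow filters are thus stable, and in the setting of the theorem $M$ is singular for some $\theta\in(0,1)$.

### 3.3. Stability with three basis functions

**Theorem 3.5.** *Let $k$ be $k_{\rm exp}$ or $k_{\rm ma}$, with any $\delta>0$, and let $(\Phi,\sigma)$ be any admissible pair.*

1. *If $u,w\in C^2(\mathbb R)$ have positive and polynomially bounded second derivatives, then*
$$\operatorname{Cov}(Z,X)\operatorname{Cov}(u(Z),w(X))>\operatorname{Cov}(u(Z),X)\operatorname{Cov}(Z,w(X)). \tag{3.3}$$
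*In particular, $\det M>0$ for $U=(1,x,u)^\top$.*
2. *The matrix $M$ is stable for $U=(1)$, for $U=(1,x)^\top$, and for*
$$U=\big(1,\ \log(1+e^x),\ \log(1+e^{-x})\big)^\top.$$

The theorem applies to multiscale data for every $\varepsilon>0$, including nonseparable potentials. With $X$ in place of $Z$, the non-strict form of (3.3) is [3, Theorem 1.2(1)]. Together, the two theorems answer our question.

**Corollary 3.6.** *Fix $k_{\rm exp}$ or $k_{\rm ma}$ and a width $\delta>0$.*

1. *An analytic basis of $N$ functions for which $M$ is stable for every admissible pair exists if and only if $N\le3$.*
2. *For the first $N$ monomials, $M$ is invertible for every admissible pair if and only if $N\le3$.*

For the negative part of (2), rescale time in the singular example of Remark 3.4 to restore the width $\delta$.

**Remark 3.7.** The obstruction comes from applying $U$ after the filter. Suppose that $U(Z_t)$ in (3.1) is replaced by $Y_t=\int_0^tk(s)U(X_{t-s})\,ds$, as for the eligibility traces of temporal-difference learning [18]. Then $M$ becomes $\int(\bar PU)\otimes U\,d\mu$, where $\bar P=\int k(s)P_s\,ds$ is self-adjoint and positive definite on $L^2(\mu)$. This matrix is symmetric positive definite for every linearly independent basis. The proofs of Proposition 3.1 and Lemma 3.2 apply, with $\mathbf b=\mathbb E[\dot YX]$, so the modified estimator converges for every $N$.

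## 4. Stability analysis

### 4.1. Preliminary results

All test functions below are polynomially bounded. Let $X^x$ solve (2.1) from $x$, with the same Brownian motion for all $x$, and set
$$Z^x=\int_0^\infty k(s)X^x_s\,ds,\qquad h_f(x)=\mathbb Ef(Z^x),\qquad m_n(x)=\mathbb E(Z^x)^n.$$
By reversibility, $Z^x$ has the conditional law of $Z$ given $X=x$.

The map $x\mapsto X^x_s$ is continuous and strictly increasing, and dissipativity bounds the moments of $X^x_s$ uniformly in $s$. Hence $h_f$ is continuous, nondecreasing or strictly increasing whenever $f$ is. Chebyshev's inequality for monotone functions gives
$$\operatorname{Cov}(f(Z),w(X))\ge0\qquad\text{for nondecreasing }f,w, \tag{4.1}$$
with strict inequality if both are strictly increasing.

We say that a function *has the pattern* $(-,+,-)$ if it takes these strict signs at three increasing points, and similarly for other patterns. The next lemma and the first part of Lemma 4.2 are standard in total positivity [10].

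**Lemma 4.1.** *Let $h\not\equiv0$ be continuous and orthogonal to $1$ and $x$ in $L^2(\mu)$, and suppose that it does not have the pattern $(-,+,-)$. Then $\int hw\,d\mu>0$ for every strictly convex $w$.*

*Proof.* Let $(s,t)$ be the convex hull of the nonempty open set $\{h<0\}$. Then $h\le0$ inside this interval and $h\ge0$ outside. Both endpoints are finite, since otherwise the product of $h$ with a nonzero affine function would have constant sign. If $\ell$ is the affine interpolant of $w$ at $s$ and $t$, then $h(w-\ell)$ is nonnegative and not identically zero. ∎

Let $R_\delta=\int_0^\infty\delta^{-1}e^{-t/\delta}P_t\,dt=(1-\delta\mathcal L)^{-1}$. This operator is injective on $L^2(\mu)$.

**Lemma 4.2.**

1. *If $h=R_\delta g$ is continuous, then each component of $\{h\neq0\}$ contains a point where $g$ has the same strict sign as $h$.*
2. *For $k=k_{\rm exp}$, $c\in\mathbb R$ and $F_c(x)=\mathbb P(Z^x>c)$,*
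$$\mathbb E(Z^x-c)_+=R_\delta[(x-c)F_c],\qquad m_n=R_{\delta/n}[x\,m_{n-1}]. \tag{4.2}$$

*Proof.* Let $\tau$ be the exit time from the component containing $x$. Since $h$ vanishes at its finite endpoints, the strong Markov property gives
$$h(x)=\mathbb E\int_0^\tau\delta^{-1}e^{-t/\delta}g(X^x_t)\,dt,$$
which proves (1). For (2), set
$$Y_t=\int_t^\infty k(s)(X^x_s-c)\,ds=e^{-t/\delta}\Big(\int_0^\infty k(s)X^x_{t+s}\,ds-c\Big).$$
For $\phi(y)=y_+$, and for $\phi(y)=y^n$ with $c=0$, we have $\phi(Y_0)=\int_0^\infty k(t)(X^x_t-c)\phi'(Y_t)\,dt$. Take expectations and apply the Markov property at time $t$. ∎

For the moving average we use two published results.

- The transition density of a one-dimensional diffusion satisfies $p_t(x,y)p_t(x',y')\ge p_t(x,y')p_t(x',y)$ for $x<x'$ and $y<y'$ [14].
- If two probability densities on $\mathbb R^n$ satisfy $g'(\mathbf x\vee\mathbf y)g(\mathbf x\wedge\mathbf y)\ge g'(\mathbf x)g(\mathbf y)$ for all $\mathbf x,\mathbf y$, then $g'$ stochastically dominates $g$ [15].

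**Lemma 4.3.** *Let $k=k_{\rm ma}$ and $\bar Z=\delta^{-1}\int_0^\delta X_s\,ds$. For $\xi\in\mathbb R$, let $\mathbb P^\xi$ be the probability measure with density*
$$\omega(\xi)^{-1}(X_\delta-X_0)\mathbf 1\{X_0<\xi<X_\delta\}$$
*with respect to the stationary law, where $\omega(\xi)>0$ is the normalizing constant. For $f\in C^1$ with polynomially bounded derivative,*
$$\sigma\delta\,\rho(\xi)\,h_f'(\xi)=\omega(\xi)\,\mathbb E^\xi f'(\bar Z). \tag{4.3}$$
*If $f'$ is strictly increasing, then so is $\xi\mapsto\mathbb E^\xi f'(\bar Z)$.*

*Proof.* Let $\varphi'\in C_c^\infty(\mathbb R)$. Itô's formula for the stationary process $f(Z_t)\varphi(X_t)$ gives
$$-\sigma\int h_f\,(\rho\varphi')'\,dx=\delta^{-1}\mathbb E\big[f'(\bar Z)(X_\delta-X_0)\varphi(X_\delta)\big].$$
Time reversal on $[0,\delta]$ preserves $\bar Z$ and exchanges $X_0$ and $X_\delta$. The right-hand side therefore equals
$$\delta^{-1}\mathbb E\big[f'(\bar Z)(X_\delta-X_0)(\varphi(X_\delta)-\varphi(X_0));\,X_0<X_\delta\big]=\delta^{-1}\int\varphi'(\xi)\,\omega(\xi)\,\mathbb E^\xi f'(\bar Z)\,d\xi,$$
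which proves (4.3).

Under $\mathbb P^\xi$, the vector $(X_{i\delta/n})_{i=0}^n$ has density proportional to
$$g_\xi(\mathbf x)=\rho(x_0)\prod_{i<n}p_{\delta/n}(x_i,x_{i+1})\;(x_n-x_0)_+\;\mathbf 1\{x_0<\xi<x_n\}.$$
For $\xi<\xi'$, each factor satisfies the inequality
$$g_{\xi'}(\mathbf x\vee\mathbf y)\,g_\xi(\mathbf x\wedge\mathbf y)\ge g_{\xi'}(\mathbf x)\,g_\xi(\mathbf y).$$
For the transition densities this is the first result recalled above, and for the indicator it is immediate. For $(x_n-x_0)_+$ it follows from
$$(t-s)(t'-s')-(t'-s)(t-s')=(s'-s)(t'-t).$$
Applying the second result and letting $n\to\infty$, we find that $\bar Z$ and each $X_s$, $s\in[0,\delta]$, are stochastically larger under $\mathbb P^{\xi'}$ than under $\mathbb P^\xi$.

The two laws of $X_0$ differ, because $\mathbb P^\xi(X_0>\xi)=0<\mathbb P^{\xi'}(X_0>\xi)$. The continuous nonnegative function $s\mapsto\mathbb E^{\xi'}X_s-\mathbb E^\xi X_s$ is thus positive at $0$, and $\mathbb E^{\xi'}\bar Z>\mathbb E^\xi\bar Z$. The laws of $\bar Z$ are ordered and distinct, which gives the strict monotonicity. ∎

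### 4.2. Proof of Theorem 3.5

*Proof of (1).* Let $B(u,w)$ be the difference of the two sides of (3.3). It is bilinear and vanishes when $u$ is affine. Given $u$, set
$$a=\frac{\operatorname{Cov}(u(Z),X)}{\operatorname{Cov}(Z,X)},\qquad f(z)=u(z)-az-\mathbb E[u(Z)-aZ].$$
Then $h_f$ is orthogonal to $1$ and $x$, and
$$B(u,w)=\operatorname{Cov}(Z,X)\int h_f\,w\,d\mu.$$

For the moving average, Lemma 4.3 shows that $h_f'$ has the sign of the strictly increasing function $\mathbb E^\xi u'(\bar Z)-a$. Hence $h_f$ is nonconstant and does not have the pattern $(-,+,-)$. Lemma 4.1 gives $B(u,w)>0$.

For the exponential kernel, first take $u_c(z)=(z-c)_+$. Both $u_c$ and $z-u_c$ are nondecreasing, so $a\in[0,1]$ by (4.1). We have $f(z)=(z-c)_+-a(z-c)-b$, with
$$b=\mathbb E\big[(1-a)(Z-c)_++a(c-Z)_+\big]\ge0.$$
By (4.2), $h_f=R_\delta g$, where
$$g(x)=(x-c)\big(F_c(x)-a\big)-b.$$
The two factors in this expression are nondecreasing. If $g(x)>0$, they have the same strict sign at $x$. Then $g>0$ on $[x,\infty)$ if both are positive, and $g>0$ on $(-\infty,x]$ if both are negative. So $g$ does not have the pattern $(-,+,-)$, and by Lemma 4.2(1) neither does $h_f$. Thus $B(u_c,w)\ge0$.

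The variable $Z$ is not constant, by (4.1). For $c$ strictly between its essential infimum and supremum we have $b>0$, so $g<0$ near $c$ and $h_f\not\equiv0$. Hence $B(u_c,w)>0$ on an interval of values of $c$.

Finally, up to an affine function,
$$u(z)=\int_0^\infty u''(c)(z-c)_+\,dc+\int_{-\infty}^0u''(c)(c-z)_+\,dc,$$
and $(c-z)_+-u_c(z)$ is affine. Therefore $B(u,w)=\int u''(c)B(u_c,w)\,dc>0$. For $U=(1,x,u)^\top$, elimination of the first row and column gives $\det M=B(u,u)$. ∎

*Proof of (2).* The case $N=1$ is trivial. For $U=(1,x)^\top$, the determinant is $\operatorname{Cov}(Z,X)>0$ and the trace is $1+(\mathbb EX)^2+\operatorname{Cov}(Z,X)>0$.

Let $u_1=\log(1+e^x)$ and $u_2=u_1-x=\log(1+e^{-x})$. Write
$$\det(z+M)=z^3+e_1z^2+e_2z+e_3.$$
By the Routh–Hurwitz criterion, $M$ is stable if $e_1>0$, $e_3>0$ and $e_1e_2>e_3$. For $i,j\in\{1,2\}$ set
$$C_{ij}=\operatorname{Cov}(u_i(Z),u_j(X)),\qquad s_i=\mathbb Eu_i(Z),\qquad t_j=\mathbb Eu_j(X).$$
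By part (1), $e_3=\det C=B(u_1,u_1)>0$. Since $u_1$ and $u_2$ are positive, $e_1>1$ and the vectors $s,t$ have positive entries.

Since $u_1$ increases and $u_2$ decreases, (4.1) gives $C_{ii}\ge0$ and $C_{12},C_{21}\le0$. The adjugate of $C$ thus has nonnegative entries. Summing the principal minors of order two,
$$e_2=C_{11}+C_{22}+\det(C+st^\top)\ge\det C+t^\top\operatorname{adj}(C)\,s\ge e_3.$$
Hence $e_1e_2>e_3$. ∎

### 4.3. Proof of Theorem 3.3

Fix the kernel $k$. For a stationary reversible process, define
$$D_n=\det\big(\mathbb E[Z^iX^j]\big)_{0\le i,j<n},\qquad D_0=1.$$
This quantity is invariant under translations of the process, and a dilation by $\ell$ multiplies it by $\ell^{n(n-1)}$. We first make $D_4$ negative for a Markov chain and then for a diffusion. We then pass to any $N\ge4$, and finally to any basis.

**Lemma 4.4.** *Let $a=\sqrt2-1$. Consider the chain on $\{-1,-a,a,1\}$ that jumps from $\pm a$ to each of its two neighbors at rate $\omega$, and from $\pm1$ to $\pm a$ at rate $\nu$. For suitable $\omega,\nu>0$ we have $D_4<0$.*

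*Proof.* Let $\varpi$ be the invariant law and define $m_i$ as before. Since $\mathbb E[Z^iX^j]=\sum_x\varpi(x)m_i(x)x^j$,
$$D_4=\prod_x\varpi(x)\cdot\det(m_i(x))\cdot\det(x^j).$$
The Vandermonde determinant is positive. By parity,
$$\det(m_i(x))=4\big(m_2(1)-m_2(a)\big)\big(m_1(a)m_3(1)-m_3(a)m_1(1)\big).$$
The functions $m_i$ are continuous in $\nu$ down to $\nu=0$, where $m_i(1)=1$ and $m_2(a)<1$. It suffices to show that $m_3(a)>m_1(a)$ for $\nu=0$ and large $\omega$.

For $\nu=0$, the chain started from $a$ equals $aS_t$ for $t<\tau$ and $S_\tau$ afterwards. Here $S$ starts from $1$ and changes sign at rate $\omega$, and $\tau$ is an independent exponential time of rate $\omega$. For $s\le\tau$ set
$$\zeta_s=\int_s^\tau k(t)(1-aS_tS_\tau)\,dt\in[0,2].$$
Then $Z^a=S_\tau(1-\zeta_0)$. With $\phi(\zeta)=(1-\zeta)^3-(1-\zeta)$,
$$(Z^a)^3-Z^a=S_\tau\,\phi(\zeta_0)=\int_0^\tau k(s)\,(S_\tau-aS_s)\,\phi'(\zeta_s)\,ds.$$

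Given $\tau>s$, the pair $S'_t=S_sS_{s+t}$, $\tau'=\tau-s$ is a copy of $(S,\tau)$ independent of $S_s$, and $\zeta_s$ depends only on this copy. Since $\mathbb E[S_s;\tau>s]=e^{-3\omega s}$,
$$m_3(a)-m_1(a)=\int_0^\infty k(s)e^{-3\omega s}\;\mathbb E\big[(S'_{\tau'}-a)\phi'(\zeta_s)\big]\,ds.$$
We have $\mathbb ES'_{\tau'}=1/3$, $|\phi'(\zeta)+2|\le6\zeta$ on $[0,2]$, and $\zeta_s\le2\int_s^{s+\tau'}k$. The expectation in the integral is therefore at least
$$2\Big(a-\frac13\Big)-24\,\mathbb E\int_s^{s+\tau'}k(t)\,dt.$$
The primitive of $k$ is uniformly continuous, so the last term tends to zero uniformly in $s$ as $\omega\to\infty$. Since $a>1/3$, the result follows. ∎

From now on we write the Langevin equation as
$$dX_t=-\Sigma\Psi'(X_t)\,dt+\sqrt{2\Sigma}\,dW_t, \tag{4.4}$$
whose invariant density is proportional to $e^{-\Psi}$. The approximation of a chain by such a diffusion is a familiar fact in metastability [4]. We give a direct proof of the version we need.

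**Lemma 4.5.** *There are $\Sigma>0$ and a polynomial $\Psi_0$ of degree $8$, with positive leading coefficient, for which $D_4<0$.*

*Proof.* Let $Q(x)=(8x^4-8x^2+1)^2$, the square of a Chebyshev polynomial. Its zeros $x_1<\dots<x_4$ are $\cos(\pi/8)\cdot(-1,-a,a,1)$. They are separated by nondegenerate maxima of height $1$ at $y_1,y_2,y_3=-1/\sqrt2,\,0,\,1/\sqrt2$.

Dilate the chain of Lemma 4.4 onto the points $x_i$. Let $\varpi_i$ be its invariant weights, and let $c_j$ be $\varpi_j$ times the rate from $x_j$ to $x_{j+1}$. Choose an even polynomial $\psi$ of degree at most $6$ such that
$$e^{-\psi(x_i)}\sqrt{2\pi/Q''(x_i)}=\varpi_i,\qquad e^{\psi(y_j)}\sqrt{2\pi/|Q''(y_j)|}=1/c_j.$$
By symmetry, this is interpolation at four distinct values of $x^2$. Consider (4.4) with $\Psi_n=nQ+\psi$ and $\Sigma_n=e^n/n$. Denote its invariant density by $\rho_n$ and the distribution function by $F_n$.

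Fix $x_*\in(x_4,1)$. Laplace's method shows that $\rho_n\,dx\to\sum\varpi_i\delta_{x_i}$ weakly and with all moments, and that
$$S_n(dx):=\frac{dx}{\Sigma_n\rho_n(x)}\ \longrightarrow\ \sum_j\frac{\delta_{y_j}}{c_j}\qquad\text{weakly on }[-x_*,x_*].$$
For large $n$, the function $\Psi_n$ is convex on $[x_*,\infty)$ and satisfies $\Psi_n'\ge x^7$ there. Hence $(1-F_n)/\rho_n\le x^{-7}$ on this half-line, and by symmetry
$$\int_{|x|>x_*}F_n(1-F_n)\,dS_n\le C/\Sigma_n\to0. \tag{4.5}$$

Identify $L^2(\rho_n\,dx)$ with $L^2(0,1)$ through $F_n$, and let $e_q=\mathbf 1_{(0,q)}-q$. The Green operator $G_n$ is $(-\mathcal L_n)^{-1}$ on centered functions and zero on constants. For centered $f$, solving the Poisson equation by quadrature gives $\langle f,G_nf\rangle=\int\big(\int_{-\infty}^xf\rho_n\big)^2S_n(dx)$. Equivalently,
$$G_n=\int e_{F_n(x)}\otimes e_{F_n(x)}\,S_n(dx).$$
We have $\|e_q\|^2=q(1-q)$, and $F_n\to q_j:=\varpi_1+\dots+\varpi_j$ uniformly near $y_j$. With (4.5), it follows that
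$$G_n\to G=\sum_jc_j^{-1}e_{q_j}\otimes e_{q_j}\qquad\text{in operator norm}.$$
The limit is the Green operator of the chain, acting on step functions with jumps at the $q_j$ and extended by zero on their orthogonal complement.

For the diffusions and for the chain, $P_t=\Pi+\phi_t(G)$. Here $\Pi$ is the projection onto constants, and $\phi_t(z)=e^{-t/z}$, $\phi_t(0)=0$, is continuous on $[0,\infty)$. So the semigroups converge in norm on $L^2(0,1)$ for each $t>0$. Being contractions on $L^1$ and $L^\infty$, they also converge on every $L^q$ with $1<q<\infty$. The quantile functions $\xi_n=F_n^{-1}$ converge in all these spaces to the quantile function of $\varpi$. Finally,
$$\mathbb E[Z^iX^j]=i!\int_{s_1<\dots<s_i}k(s_1)\cdots k(s_i)\,\big\langle\xi_n^j,\,P_{s_1}\xi_nP_{s_2-s_1}\xi_n\cdots P_{s_i-s_{i-1}}\xi_n\big\rangle\,ds.$$
By Hölder's inequality and dominated convergence, these moments converge to those of the chain. Hence $D_4<0$ for large $n$. ∎

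**Lemma 4.6.** *For every $N\ge4$ there are $\Sigma>0$ and a polynomial $\Psi$ of degree $18$, with positive leading coefficient, for which $D_N<0$.*

*Proof.* We add a distant quadratic well that absorbs $N-4$ dimensions. Take $\Psi_0$ and $\Sigma$ from Lemma 4.5, and add a constant to $\Psi_0$ so that $\Psi_0\ge x^2$. With $c=2N-16$ and $r$ large, set
$$\Psi_r(x)=\Psi_0(x)\Big(1-\frac xr\Big)^{10}+\Big(\frac xr\Big)^4\big((x-r)^2-c\log r\big).$$
As $r\to\infty$, we have $\Psi_r\to\Psi_0$ and $\Psi_r(r+y)+c\log r\to y^2$ coefficientwise. Moreover, for large $r$,
$$\Psi_r(x)\ge2^{-10}x^2\quad(x\le r/2),\qquad\Psi_r(r+y)+c\log r\ge\frac{y^2}{32}-1\quad(y\ge-r/2). \tag{4.6}$$
The first bound is immediate. For the second, put $t=1+y/r\ge1/2$. Then $|t^4-1|\le30\,t^4|y|/r$, so the left-hand side is at least $t^4(y^2-|y|)$ for large $r$.

Let $w_-$ and $w_+$ be the probabilities of $\{X\le r/2\}$ and $\{X>r/2\}$. By dominated convergence, $w_-/w_+\sim Cr^{-c}$ for some $C>0$. On these events, the conditional laws of $X$ and of $X-r$ converge with all moments to the laws proportional to $e^{-\Psi_0}$ and $e^{-y^2}$, respectively.

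We need the same statement for the pair $(X,Z)$. Let $\chi$ be a smooth cutoff that rises from $0$ to $1$ on $[r/2,r/2+1]$. The spectral theorem gives
$$\mathbb E|\chi(X_s)-\chi(X_0)|^2\le2s\Sigma\int(\chi')^2\,d\mu.$$
Together with (4.6), this shows that $X_0$ and $X_s$ lie on opposite sides of $r/2$ with probability at most $C(1+s)e^{-r}$. Since $w_\pm^{-1}$ and the moments of $X$ grow polynomially in $r$, the Cauchy–Schwarz inequality yields
$$\mathbb E\big[|X_s|^q\,\big|\,X_0\le r/2\big]+\mathbb E\big[|X_s-r|^q\,\big|\,X_0>r/2\big]\le C_q(1+s).$$
On bounded time intervals the two conditioned processes converge in law, because their initial laws and polynomial drifts converge. As $k$ has a finite first moment, the conditional laws of $(X,Z)$ and $(X-r,Z-r)$ converge with all moments. The limits are the stationary pairs for $\Psi_0$ and for the Ornstein–Uhlenbeck potential $y^2$.

Denote the determinants of the two limits by $D^0_n$ and $D^{\rm OU}_n$. The second pair is Gaussian with covariance $\kappa>0$. Biorthogonality of Hermite polynomials gives $D^{\rm OU}_n=\prod_{j<n}j!\,\kappa^j>0$.

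For independent copies $(X_i,Z_i)$, Andréief's identity reads
$$N!\,D_N=\mathbb E\prod_{i<l}(Z_l-Z_i)(X_l-X_i).$$
Condition on the set of indices with $X_i\le r/2$. Each pair of indices on opposite sides contributes a factor $r^2$ to leading order. Hence
$$D_N=\sum_{j=0}^Nw_-^jw_+^{N-j}\,r^{2j(N-j)}\big(D^0_jD^{\rm OU}_{N-j}+o(1)\big).$$
After division by $w_+^N$, the weight of the $j$-th term has order $r^{-cj+2j(N-j)}=r^{16j-2j^2}$. The exponent has its unique maximum at $j=4$, and $D^0_4D^{\rm OU}_{N-4}<0$. ∎

*Proof of Theorem 3.3.* Let $(X,Z)$ be the pair of Lemma 4.6, and choose $x_0$ where the Wronskian matrix $\mathcal W=(U,U',\dots,U^{(N-1)})(x_0)$ is invertible. The process $x_0+\ell X_t$ solves (4.4) with potential $\Psi^\ell(x)=\Psi((x-x_0)/\ell)$ and coefficient $\ell^2\Sigma$. Its stationary filtered version is $x_0+\ell Z$.

Set $\Lambda_\ell=\operatorname{diag}(\ell^j/j!)_{0\le j<N}$. Taylor's formula and the polynomial growth of $U$ give
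$$U(x_0+\ell y)=\mathcal W\Lambda_\ell\big((1,y,\dots,y^{N-1})^\top+\ell\,g_\ell(y)\big),$$
with $g_\ell$ polynomially bounded uniformly in $\ell\le1$. For the rescaled process we thus have
$$\det M=(\det\mathcal W\Lambda_\ell)^2\big(D_N+O(\ell)\big)<0$$
when $\ell$ is small.

The map $\sigma\mapsto\sigma\mathcal K(\sigma)$ is continuous and tends to $0$ and $\infty$ at the two ends of $(0,\infty)$. Choose $\sigma$ with $\sigma\mathcal K=\ell^2\Sigma$, and set $V=\sigma\Psi^\ell$. The homogenized process is then the rescaled one, and Lemma 3.2 gives $\det M^\varepsilon<0$ for small $\varepsilon$. A real matrix with negative determinant has a negative eigenvalue, so Proposition 3.1(2) applies.

If $U$ spans the polynomials of degree less than $N$, then $g_\ell=0$. Every $\ell>0$ is then allowed, and hence every $\sigma$. ∎

## 5. Examples

We now use the exponential filter. The statements concern the homogenized process and transfer to small $\varepsilon$ by Lemma 3.2.

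### 5.1. A double well with one coefficient

Let $\Phi=Av$ with $A>0$, and let $U=(v')$, as in the analysis of [8] but on the real line. Stationarity of $v'(Z_t)(X_t-Z_t)+v(Z_t)$ gives
$$\delta AM=\mathbb E\big[v''(Z)(X-Z)^2\big],$$
a form of an identity in [1, Lemma 3.5 and Corollary 3.11]. So $M>0$ whenever $v''>0$.

As $\delta\to\infty$, the ergodic theorem gives $Z\to\mathbb EX$ in every $L^q$. For $v=x^4/4-x^2/2$ we obtain
$$\delta AM\to v''(0)\operatorname{Var}(X)<0.$$
Thus, for the standard double well with the correct one-parameter model, the estimator diverges from almost every initial value once the filter is wide enough.

### 5.2. A double well with two coefficients

Fitting more coefficients removes this instability. The next result covers the experiment of [8, Section 5.2] with the exponential filter. The class of potentials is the one that appears in the GHS inequality [6].

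**Proposition 5.1.** *If $\Phi$ is admissible and even, and $\Phi''$ is nondecreasing on $[0,\infty)$, then $M$ is stable for every $\delta>0$, both for $U=(x^3,-x)^\top$ and for $U=(1,x,x^2,x^3)^\top$.*

*Proof.* The process $|X^x|$ is Markov and continuous. For $0\le x<x'$ we can therefore couple two copies so that $|X^x_t|\le|X^{x'}_t|$ for all $t$. Since
$$\partial_x\mathbb EX^x_t=\mathbb E\exp\Big(-\int_0^t\Phi''(X^x_s)\,ds\Big),$$
the odd function $m_1$ is concave on $[0,\infty)$, and $m_1(x)/x$ is nonincreasing there. By the same coupling, $m_2=R_{\delta/2}[xm_1]$ is even and nondecreasing in $|x|$. It is nonconstant, by injectivity. The block of $M$ for $(1,x^2)$ thus has positive trace and determinant $\operatorname{Cov}_\mu(m_2,x^2)>0$.

The block for $(x,x^3)$ has positive trace by (4.1). Set $\kappa=\mathbb E[Z^3X]/\mathbb E[ZX]>0$ and $h=m_3-\kappa m_1$. The resolvent identity gives $m_1=R_{\delta/3}[(x+2m_1)/3]$. Hence $h=R_{\delta/3}g$, with
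$$\frac{g(x)}x=m_2(x)-\frac\kappa3-\frac{2\kappa}3\frac{m_1(x)}x.$$
This ratio is nondecreasing and nonconstant on $(0,\infty)$. So $h\not\equiv0$, and by Lemma 4.2(1) the odd function $h$ does not have the pattern $(+,-)$ on $(0,\infty)$.

Since $\int xh\,d\mu=0$, there is $x_*>0$ with $h(x)(x^3-x_*^2x)\ge0$ for all $x$. It follows that $\int x^3h\,d\mu>0$, which says that this block has positive determinant. The two blocks decouple by parity, and the order and signs of the basis functions do not affect the spectrum. ∎

### 5.3. The Ornstein–Uhlenbeck process with three monomials

For $N=3$, the choice of basis in Theorem 3.5(2) matters.

**Proposition 5.2.** *Let $\Phi=A(x-m)^2/2$ and $U=(1,x,x^2)^\top$. Then $M$ is stable for all $m\in\mathbb R$ and $\sigma>0$ if and only if $A\delta\le6$. If $A\delta>6$, there are $m$ and $\sigma$ for which Proposition 3.1(2) applies.*

*Proof.* Put $s^2=\sigma/A$, $r=1/(1+A\delta)$ and $\kappa=rs^2$. The pair $(X,Z)$ is Gaussian with means $m$, $\operatorname{Var}X=s^2$ and $\operatorname{Var}Z=\operatorname{Cov}(Z,X)=\kappa$; see [1, Example 3.10]. In the notation of Section 4.2, Wick's formula gives $e_1>\kappa$, $e_3=2\kappa^3$ and
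$$e_2=\kappa\,(1+4m^2+2\kappa+E),\qquad E=m^4-(1-r)m^2s^2+(r+2r^2)s^4.$$
The minimum of $E$ over $m$ is $(7r-1)(1+r)s^4/4$, attained at $m^2=(1-r)s^2/2$.

If $A\delta\le6$, then $E\ge0$ and $e_1e_2>e_3$. If $A\delta>6$, take this value of $m$ and let $s$ be large. Then $e_2<0$, which is impossible when all eigenvalues have nonnegative real part. ∎

## 6. Conclusion

For SGDCT with filtered data, stability for all potentials can be secured by an analytic basis exactly when the basis has at most three elements. Beyond this size, no averaging kernel, change of coordinates or learning rate of the form $\gamma/(\beta+t)$ prevents divergence for some polynomial potential. One must either adapt the width to the data or filter the basis functions, as in Remark 3.7.

Some questions remain open. Divergence is proved for almost every initial value rather than for each one, and we give no lower bound on its exponent in Theorem 3.3. We do not know the smallest $N$ for which the monomial basis has $\det M<0$ with a correctly specified drift. Our results place it between $4$ and $18$. It would also be interesting to characterize the kernels that satisfy (3.3), and to find the threshold for diffusions in higher dimensions.
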